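# When Chronological Order Is Optimal in Decision Diagrams for Sequencing Problems

Claude

*Autonomous unpublished manuscript*

Multivalued decision diagrams (MDDs) for sequencing problems fill the positions of a sequence from first to last. We ask whether another fixed order of the $n$ positions can give a smaller exact diagram. For a single machine without setup times, we prove that the chronological order minimizes the number of nodes under arbitrary precedence constraints and processing times, provided that the jobs share a release date or share a deadline. The same holds for constraints that define an antimatroid.

More generally, suppose that there are no setup times, the data are integers, and the release dates, deadlines, and precedences agree with one ranking of the jobs. The chronological order is then within a factor $1+\Delta$ of optimal, where $\Delta$ is the least of the spread of the release dates, the spread of the deadlines, and the slack in the horizon. Linear dependence on $\Delta$ is necessary. In contrast, nested time windows can force chronological width $(2-\varepsilon)^n$ while another order has constant width. For antimatroids, the chronological width is within a factor $n-1$ of the minimum, and a loss of $\Omega(n/\log n)$ can occur.

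*Key words:* sequencing, single machine scheduling, decision diagrams, variable ordering, antimatroids

## 1. Introduction

Cire and van Hoeve (2013) represent the feasible orderings of a set of jobs by a *multivalued decision diagram* (MDD) whose $i$-th layer selects the job in the $i$-th position. The cost of bounding and inference on this diagram grows with its size. They note that the reduced diagram is unique as long as the correspondence between layers and positions is held fixed.

This work asks what happens when that correspondence changes. One could fill a sequence from the middle outward, from both ends inward, or in any other of the $n!$ orders. Elsewhere in the theory of decision diagrams, such a choice can change the size exponentially, and finding the best order is NP-hard. For sequencing, the chronological order is inherited from dynamic programming, and we know of no earlier study of whether it is the best one.

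Our first contribution is a counting inequality. A *prefix set* is a set of jobs that occupies an initial segment of a feasible ordering. Suppose that feasibility survives whenever two adjacent jobs are swapped into a fixed reference order. We prove that every layer order then needs at least as many nodes as there are prefix sets. The inequality also holds when each job is governed by a monotone condition on the jobs before it, that is, for antimatroids. It does not hold layer by layer, and the proof is an explicit injection that moves prefix sets between layers.

Our second contribution applies this inequality to a single machine without setup times. With a common release date or a common deadline, the chronological order has the minimum number of nodes on every instance. For integer time windows and precedences that agree with one ranking of the jobs, we determine its worst-case loss as a function of $\Delta$, up to a factor of four. Simple instances show that nested windows, or setup times, can make the loss exponential.

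Our third contribution concerns width. For antimatroids, reordering never saves a node, yet it can spread the nodes much more evenly over the layers. We determine the largest possible gain in width up to a logarithmic factor.

Section 2 reviews earlier work, and Sections 3 and 4 define the problem and its diagrams. Section 5 proves the counting inequality. Section 6 derives the optimality results, and Section 7 shows their limits. Section 8 treats width, and Section 9 concludes.

## 2. Related Work

The sensitivity of decision diagrams to the variable order was already observed by Bryant (1986). Bollig and Wegener (1996) proved that optimizing the order is NP-hard. Bollig (2014) studies this problem for diagrams that skip no layers, as ours do, and compares orders that are optimal for size and for width. Optimal orders are known for some special classes, such as read-once formulas (Sauerhoff et al. 2000). In optimization, Bergman et al. (2012) give orders with width guarantees for independent set problems, and Castro et al. (2022) survey later work.

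Sequencing models have been regarded as coming with an imposed order; see Coppé et al. (2022, Section 5.2). Under precedence constraints, the chronological MDD is the state graph of the dynamic program over prefix sets (Held and Karp 1962, Schrage and Baker 1978). Cire and van Hoeve (2013) compute its width for the precedence structure of Balas (1999). With time windows, a completion time is added to the state, as in the recent propagator of Guichard et al. (2026). These works all keep the positions in chronological order or its reverse.

An elementary bound does hold for every order: $a$ pairwise incomparable jobs can be permuted freely in $a$ consecutive positions, which forces $2^a$ nodes. This can be exponentially below the chronological size. For $n/2$ disjoint precedence pairs it gives $2^{n/2}$, while our inequality gives the exact minimum $3^{n/2}$.

We use several classical tools. These are the counting of subfunctions (Wegener 2000), adjacent interchanges (Jackson 1955), the adjustment of deadlines along precedences (Lawler and Moore 1969), and the description of antimatroids by monotone conditions (Korte et al. 1991). The new ingredient is the injection of Section 5.

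## 3. Problem Definition

Let $\mathcal J$ be a set of $n\ge2$ jobs, and write $[i]=\{1,\dots,i\}$. An instance specifies a set $\Pi$ of feasible orderings $\pi=(\pi_1,\dots,\pi_n)$ of $\mathcal J$, which we assume is nonempty. We consider two kinds of instances.

- *Scheduling instances.* Job $j$ has an integer processing time $p_j>0$, release date $r_j$, and deadline $d_j$. A precedence constraint $j\ll j'$ requires $j$ to come before $j'$. Jobs run one at a time, without preemption, as early as the ordering permits. An ordering is feasible if it meets all deadlines and precedences. There are no setup times except in Example 3. We write $p(S)=\sum_{j\in S}p_j$.

- *Antimatroid instances.* For each job $j$, certain sets of other jobs *enable* $j$, and any superset of an enabling set within $\mathcal J\setminus\{j\}$ also enables $j$. An ordering is feasible if each job is enabled by the set of jobs before it. This covers AND/OR precedences and conditions such as "at least $k$ of these jobs are done."

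For a set $I$ of positions, define

$$\pi(I)=\{\pi_i:i\in I\},\qquad \Pi(I)=\{\pi(I):\pi\in\Pi\}.$$

The family of prefix sets is $\mathcal P=\bigcup_{m=0}^n\Pi([m])$.

## 4. MDD Representation Under a Layer Order

A *layer order* is a permutation $\sigma$ of $[n]$. An MDD with this order has layers $L_1,\dots,L_{n+1}$, where $L_1$ consists of the root and $L_{n+1}$ of the terminal. An arc from $L_m$ to $L_{m+1}$ is labeled with a job, which it assigns to position $\sigma_m$. We write

$$I_m=\{\sigma_1,\dots,\sigma_m\},\qquad m=0,\dots,n.$$

Let $\mathcal M_\sigma$ be the reduced MDD whose root-to-terminal paths encode exactly $\Pi$. Its layer $L_{m+1}$ is obtained from the assignments to $I_m$ that extend to feasible orderings: two of them share a node exactly when they have the same feasible completions. We denote the number of nodes by $|\mathcal M_\sigma|$ and the size of the largest layer, or *width*, by $w(\mathcal M_\sigma)$. The *chronological* diagram $\mathcal M_{\rm id}$ has $\sigma_m=m$ for all $m$.

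LEMMA 1. *Suppose that an MDD with layer order $\sigma$ encodes every ordering in $\Pi$, and that all its root-to-terminal paths encode permutations of $\mathcal J$. Then it has at least $\sum_{m=0}^n|\Pi(I_m)|$ nodes.*

*Proof.* Take a node on a root-to-terminal path, and fix a path from it to the terminal. Every path from the root to this node uses exactly the jobs missing from the fixed path. Distinct members of $\Pi(I_m)$ therefore require distinct nodes of $L_{m+1}$. □

EXAMPLE 1. Consider jobs $a,b,c,d$ subject only to $a\ll c$ and $b\ll c$. The chronological layers have sizes $1,3,3,2,1$. For $\sigma=(4,1,2,3)$, the sizes are $1,2,5,4,1$. Reordering has made the second layer smaller, although the total has grown from 10 to 13. □

## 5. A Lower Bound for All Layer Orders

We first state a condition that covers both kinds of instances. A *scan* is a deterministic rule that inspects the jobs one at a time and learns whether each belongs to an unknown set $S$. Every job is inspected once, and the choice of the next job may depend on the previous answers. Let $e(S)=(e_1,\dots,e_n)$ be the resulting order of inspection.

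An ordering $\pi$ *favors* $S$ if, whenever two jobs appear in opposite orders in $\pi$ and $e(S)$, the one that comes first in $\pi$ is in $S$ and the other is not. A scan is *valid* for $\Pi$ if, for every prefix set $S$, all orderings that favor $S$ belong to $\Pi$.

THEOREM 1. *If $\Pi$ has a valid scan, then every layer order satisfies*

$$|\mathcal M_\sigma|\ \ge\ \sum_{m=0}^n|\Pi(I_m)|\ \ge\ |\mathcal P|.\tag{1}$$

To prove the theorem, we map each prefix set to a member of some $\Pi(I_m)$. The appropriate $m$ is not known until the scan ends. We therefore maintain a list of candidates, which becomes one shorter after each answer.

Fix $\sigma$. An *entry* is a pair $(m,y)$, where $0\le m\le n$ and $y$ is a binary string of some length $i\le n$. The string records which of the first $i$ inspected jobs are to be placed in $I_m$. Let $|y|$ be its number of ones, and define the *surplus*

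$$\delta(m,y)=|y|-|I_m\cap[i]|.$$

For an entry $E=(m,y)$ and a bit $b$, write $Eb=(m,yb)$.

LEMMA 2. *One can assign to each binary string $s$ of length $i\le n$ a list $\Lambda(s)=(E_0,\dots,E_{n-i})$ of entries $E_k=(m_k,y_k)$, with $y_k\in\{0,1\}^i$, so that the following hold.*

*(a) In each list, $m_k-|y_k|=k$, the numbers $m_k$ are nondecreasing, and the surpluses $\delta(E_k)$ are nonincreasing.*

*(b) No entry belongs to two lists.*

*(c) If $Eb\in\Lambda(sb')$ for bits $b,b'$, then $E\in\Lambda(s)$. Moreover, $\delta(E)$ and $\delta(Eb)$ are both nonnegative if $b\ne b'$, and both nonpositive if $b=b'$.*

*Proof.* For the empty string, let $m_k=k$ and let every $y_k$ be empty. All surpluses are zero.

Suppose that $\Lambda(s)=(E_0,\dots,E_N)$ has been constructed, with $N=n-i\ge1$. Put $\delta_k=\delta(E_k)$. By (a),

$$\delta_k=|I_{m_k}\setminus[i]|-k.$$

Thus $\delta_0\ge0\ge\delta_N$ and $\delta_{k+1}\ge\delta_k-1$. Since the surpluses are nonincreasing, the indices with $\delta_k=0$ form a nonempty interval.

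Let $a_k=1$ if $i+1\in I_{m_k}$, and $a_k=0$ otherwise. The sequence $a_k$ is nondecreasing, and

$$\delta(E_kb)=\delta_k+b-a_k.\tag{2}$$

Among the indices with $\delta_k=0$, let $q$ be the last with $a_k=0$, or the first if all have $a_k=1$. This choice gives

$$\delta_k-a_k\ge0\quad(k<q),\qquad \delta_k+1-a_k\le0\quad(k>q).\tag{3}$$

Define

$$\begin{aligned}
\Lambda(s1)&=(E_00,\ \dots,\ E_{q-1}0,\ \ E_{q+1}1,\ \dots,\ E_N1),\\
\Lambda(s0)&=(E_11,\ \dots,\ E_q1,\ \ E_q0,\ \dots,\ E_{N-1}0),
\end{aligned}$$

where the first run in each list is empty if $q=0$ and the second is empty if $q=N$.

For each index $k=0,\dots,N-1$, one list receives $E_k0$ and the other receives $E_{k+1}1$. Both entries satisfy $m-|y|=k$, and the values of $m$ remain nondecreasing. By (2), the surpluses are nonincreasing within each run. They do not increase between the two runs of $\Lambda(s1)$, by (3). Between the two runs of $\Lambda(s0)$ they drop by one. This proves (a).

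The two new lists are disjoint and contain only extensions of entries of $\Lambda(s)$. This gives (b) by induction, as well as the first part of (c).

Finally, $\delta_k\ge0$ for $k\le q$ and $\delta_k\le0$ for $k\ge q$. The signs required in (c) now follow from (3) for $\Lambda(s1)$, and from (2) for $\Lambda(s0)$. □

*Proof of Theorem 1.* The first inequality is Lemma 1. For the second, take $S\in\mathcal P$, let $e(S)=(e_1,\dots,e_n)$, and define $s\in\{0,1\}^n$ by $s_i=1$ exactly when $e_i\in S$. The list $\Lambda(s)$ has a single entry $(m,x)$, and $|x|=m$. Set

$$\Phi(S)=\{e_i:x_i=1\}.$$

We show that $\Phi(S)\in\Pi(I_m)$ and that $\Phi$ is injective.

Let $\pi$ place the jobs of $\Phi(S)$ in the positions $I_m$, from left to right in scan order. Let it place the other jobs in the remaining positions in the same way. Since the scan is valid, $\pi$ is feasible if it favors $S$.

Put $D_i=\delta(m,x_1\cdots x_i)$. We have $D_0=D_n=0$ and $|D_i-D_{i-1}|\le1$. If $D_i=0$, the jobs $e_1,\dots,e_i$ occupy the first $i$ positions of $\pi$. It therefore suffices to consider the jobs $e_{u+1},\dots,e_v$ for two consecutive zeros $u<v$ of $D$. When $v=u+1$, there is no pair to check. Otherwise $D$ has a constant sign strictly between $u$ and $v$.

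Suppose that this sign is positive. For each $u<i\le v$, one of $D_{i-1},D_i$ is positive, so Lemma 2(c) gives $x_i=1-s_i$.

- If $e_i\notin S$, then $x_i=1$, say the $t$-th one of $x$. Since $D_{i-1}\ge0$, fewer than $t$ positions of $I_m$ lie in $[i-1]$. Hence $e_i$ is placed in position $i$ or later.
- If $e_i\in S$, then $x_i=0$, say the $t$-th zero of $x$. Since $D_i\ge0$, at least $t$ positions outside $I_m$ lie in $[i]$. Hence $e_i$ is placed in position $i$ or earlier.

If the sign is negative, Lemma 2(c) gives $x_i=s_i$. The same two conclusions follow after exchanging zeros with ones and $I_m$ with its complement.

In either case, the jobs of $S$ in this segment share one value of $x_i$, so they keep their relative order. So do the jobs outside $S$. Since the former never move later and the latter never move earlier, no job outside $S$ overtakes a job of $S$. Thus $\pi$ favors $S$, and $\Phi(S)\in\Pi(I_m)$.

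It remains to recover $S$ from $X=\Phi(S)$. We know $m=|X|$. Suppose that $s_1,\dots,s_{i-1}$ have been recovered. The scan then determines $e_1,\dots,e_i$, and membership in $X$ determines $x_1,\dots,x_i$. By Lemma 2(b) and (c), the only list containing $(m,x_1\cdots x_i)$ is $\Lambda(s_1\cdots s_i)$. This identifies $s_i$, and $S$ follows by induction. □

EXAMPLE 2. Let $n=3$ and $\sigma=(2,1,3)$, and suppose that the scan returns $s=010$. The successive lists are

$$\Lambda(0)=((1,1),(1,0),(2,0)),\quad \Lambda(01)=((1,10),(2,01)),\quad \Lambda(010)=((1,100)).$$

The prefix set $\{e_2\}$ is thus mapped to $\{e_1\}$. The ordering $(e_2,e_1,e_3)$ favors $\{e_2\}$ and places $e_1$ in $I_1=\{2\}$. □

## 6. Optimality of the Chronological Order

We now construct valid scans and compare $|\mathcal P|$ with the size of the chronological diagram.

### 6.1. Precedence and time window constraints

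Call $\Pi$ *closed under interchange* if the jobs can be numbered so that, whenever $j'$ immediately precedes a job $j<j'$ in a feasible ordering, swapping the two preserves feasibility. In combinatorial terms, $\Pi$ is a lower ideal of the weak order on permutations.

LEMMA 3. *If $\Pi$ is closed under interchange, then inspecting the jobs in increasing order is a valid scan.*

*Proof.* Let $S$ be a prefix set of $\pi\in\Pi$, and let $\rho$ favor $S$. Every inversion of $\rho$ has a job of $S$ ahead of a job outside $S$, so it is also an inversion of $\pi$.

If $\pi\ne\rho$, some adjacent pair of $\pi$ appears in the opposite order in $\rho$. This pair is an inversion of $\pi$, since otherwise it would be an inversion of $\rho$ alone. Swapping it keeps $\pi$ feasible and retains all inversions of $\rho$. Repeating this step leads to $\rho$. □

A scheduling instance is *agreeable* if its jobs can be numbered so that $r_1\le\dots\le r_n$, $d_1\le\dots\le d_n$, and $j\ll j'$ implies $j<j'$. Without precedences, this means that no time window lies in the interior of another. For any scheduling instance, define

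$$\Delta=\min\{\,r_{\max}-r_{\min},\ \ d_{\max}-d_{\min},\ \ d_{\max}-r_{\min}-p(\mathcal J)\,\}.$$

LEMMA 4. *Every scheduling instance satisfies $|\mathcal M_{\rm id}|\le(1+\Delta)|\mathcal P|$.*

*Proof.* The sets $\emptyset$ and $\mathcal J$ have one node each. Fix any other prefix set $S$. Let $\alpha$ be an ordering of $S$ that begins some feasible ordering, and let $c(\alpha)$ be its completion time. Let $\beta$ be an ordering of $\mathcal J\setminus S$ that ends some feasible ordering.

The concatenation $\alpha\beta$ respects all precedences. In it, job $\beta_t$ finishes at the larger of

$$c(\alpha)+p(\{\beta_1,\dots,\beta_t\})\quad\text{and}\quad\max_{h\le t}\bigl(r_{\beta_h}+p(\{\beta_h,\dots,\beta_t\})\bigr).$$

The second quantity is at most $d_{\beta_t}$, because $\beta$ ends a feasible ordering. Hence $\alpha\beta$ is feasible exactly when

$$c(\alpha)\le f(\beta):=\min_t\bigl(d_{\beta_t}-p(\{\beta_1,\dots,\beta_t\})\bigr).$$

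The node of $\alpha$ is therefore determined by the integer $c(\alpha)$, which satisfies

$$r_{\min}+p(S)\le c(\alpha)\le\min\{r_{\max}+p(S),\ d_{\max}-p(\mathcal J\setminus S)\}.$$

The node is also determined by the least value $f(\beta)$ that is at least $c(\alpha)$. This is an integer between $d_{\min}-p(\mathcal J\setminus S)$ and $d_{\max}-p(\mathcal J\setminus S)$. So $S$ accounts for at most $1+\Delta$ nodes. □

THEOREM 2. *For every agreeable scheduling instance and every layer order $\sigma$,*

$$|\mathcal M_{\rm id}|\le(1+\Delta)\,|\mathcal M_\sigma|.$$

*Proof.* Suppose that $j'$ immediately precedes $j<j'$ in a feasible ordering, and that $j'$ starts at time $T$. Then $r_j\le r_{j'}\le T$ and $T+p_{j'}+p_j\le d_j\le d_{j'}$. The two jobs can thus run in the opposite order during the same time interval, and no precedence forbids this. Starting jobs as early as possible keeps the schedule feasible. Hence $\Pi$ is closed under interchange, and the result follows from Lemma 3, Theorem 1, and Lemma 4. □

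COROLLARY 1. *The chronological order minimizes the number of nodes, and the minimum equals $|\mathcal P|$, for each of the following classes of scheduling instances:*

*(i) a common release date, with arbitrary deadlines, processing times, and precedences;*

*(ii) a common deadline, with arbitrary release dates, processing times, and precedences;*

*(iii) agreeable instances with $d_{\max}-r_{\min}=p(\mathcal J)$.*

*Proof.* In (i), replace each deadline by the least deadline among the job and all its direct or indirect successors. In (ii), replace each release date by the greatest release date among the job and all its direct or indirect predecessors. Neither change affects $\Pi$. Sorting by the new values, with ties broken in a topological order, shows that the modified instance is agreeable. In all three cases $\Delta=0$, so $|\mathcal M_{\rm id}|\le|\mathcal P|\le|\mathcal M_\sigma|$ for every $\sigma$. □

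Problems with precedence constraints alone are included by taking release dates $0$ and deadlines $p(\mathcal J)$. By Lemma 1, the lower bound $|\mathcal P|$ also applies to relaxed MDDs whose paths may violate deadlines and precedences, provided that no path repeats a job.

### 6.2. Antimatroid constraints

An antimatroid need not be closed under interchange, so here the scan must adapt to its answers.

THEOREM 3. *For every antimatroid instance and every layer order $\sigma$,*

$$|\mathcal M_{\rm id}|=|\mathcal P|\le|\mathcal M_\sigma|.$$

*Proof.* The feasible completions of a prefix depend only on its set of jobs. Together with Lemma 1, this gives the equality.

For the inequality, number the jobs arbitrarily. During the scan, let $Y$ be the set of inspected jobs and let $A=Y\cap S$. Inspect next the lowest-numbered job outside $Y$ that is enabled by $A$. If there is none, inspect the lowest-numbered job outside $Y$ that is enabled by $Y$. Such a job exists, because the first job outside $Y$ in any feasible ordering is enabled by $Y$.

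Let $S$ be a prefix set of $\pi\in\Pi$. As long as $A\ne S$, the first job of $S\setminus A$ in $\pi$ is uninspected and enabled by $A$, so the first rule applies. Every job of $S$ is therefore enabled by the jobs of $S$ inspected before it. Every other job is enabled by the set of all jobs inspected before it.

In an ordering that favors $S$, each job still follows the enabling set just described. The scan is thus valid, and Theorem 1 applies. □

## 7. Instances That Benefit from Reordering

We first show that the factor in Theorem 2 has the right order of growth.

THEOREM 4. *For each fixed integer $\Delta\ge1$, there are agreeable instances with this value of $\Delta$, unit processing times, and layer orders $\sigma$ such that*

$$|\mathcal M_{\rm id}|\ge\bigl(1+\Delta/4-o(1)\bigr)|\mathcal M_\sigma|\qquad(n\to\infty).$$

*Proof.* Let $n\ge2\Delta+2$. Give job $1$ the window $[0,n]$, job $n$ the window $[\Delta,n+\Delta]$, and all other jobs the window $[0,n+\Delta]$. Placing job $n$ in position $i$ causes $\iota=\max\{0,\Delta+1-i\}$ units of idle time. An ordering is feasible exactly when job $1$ is in a position at most $n-\iota$.

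Every set $S$ is a prefix set: list $S$ and then its complement, both in increasing order. Suppose that $n\in S$, $1\notin S$, and $\Delta+1\le|S|\le n-\Delta-1$. Orderings of $S$ then realize every $\iota\in\{0,\dots,\Delta\}$, and these values have distinct nonempty sets of completions. Hence

$$|\mathcal M_{\rm id}|\ge2^n+(1-o(1))\,\Delta\,2^{n-2}.$$

Feasibility depends only on the first $\Delta$ and the last $\Delta$ positions. Let $\sigma$ fill these first. Once they are filled, a node is determined by its set of jobs, so $|\mathcal M_\sigma|\le2^n+2\Delta n^{2\Delta}$. □

Without agreeability, the loss can be exponential even when $\Delta=0$. Lemma 4 bounds the chronological size by $2^n$ in that case, so the base below is best possible.

THEOREM 5. *For each $\varepsilon\in(0,1)$, there are arbitrarily large scheduling instances with unit processing times, no precedences, and $\Delta=0$ for which $w(\mathcal M_{\rm id})\ge(2-\varepsilon)^n$, while another layer order has width bounded in terms of $\varepsilon$ alone.*

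*Proof.* Take $g$ groups of $2k$ jobs, so that $n=2kg$. Give group $h$ the window $[n/2-hk,\ n/2+hk]$. The machine cannot be idle. Group 1 must fill the $2k$ central positions, and by induction group $h$ must fill the next $k$ positions on each side. All such orderings are feasible.

Filling the positions of one group at a time gives width $\binom{2k}{k}$. On the other hand, the first half of a feasible ordering can contain any $k$ jobs from each group. Thus

$$w(\mathcal M_{\rm id})\ge\binom{2k}{k}^{g}\ge\left(\frac{2}{(2k+1)^{1/(2k)}}\right)^{n},$$

and it suffices to fix $k$ large enough. □

EXAMPLE 3. Setup times can have a similar effect even if all jobs share one window. Take unit jobs $u_0\ll\dots\ll u_{2g}$ and $g$ further pairs of unit jobs, all with window $[0,4g+1]$. For a job of pair $h$, the setup time is zero from $u_{h-1}$ and $u_{2g-h}$, and zero to $u_h$ and $u_{2g-h+1}$. All other setup times are one.

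A feasible ordering incurs no setup time. The jobs $u_i$ therefore occupy the odd positions, and pair $h$ fills the $h$-th gap from each end in either order. Filling these two gaps consecutively gives width 2, while the chronological width is at least $2^g$. □

## 8. Encoding Width

Whenever $|\mathcal M_{\rm id}|\le|\mathcal M_\sigma|$, comparing the $n-1$ inner layers gives

$$w(\mathcal M_{\rm id})\le(n-1)\,w(\mathcal M_\sigma).\tag{4}$$

More can be said when most chronological layers have the same size. Consider the constraints of Balas (1999), under which $j\ll j'$ whenever $j'\ge j+k$, for a parameter $k\le n$. Cire and van Hoeve (2013, Theorem 3) obtain the chronological width $2^{k-1}$ for this structure. For long sequences, no reordering improves on it.

COROLLARY 2. *Under the constraints of Balas alone, the minimum number of nodes over all layer orders is $(n-k+2)2^{k-1}$. If $n\ge(k-1)2^{k-1}$, every layer order has width at least $2^{k-1}$.*

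*Proof.* A prefix set whose first missing job is $i$ consists of $[i-1]$ and an arbitrary subset of the $\min\{k-1,n-i\}$ jobs that follow $i$. Hence

$$|\mathcal P|=1+\sum_{i=1}^n2^{\min\{k-1,\,n-i\}}=(n-k+2)2^{k-1},$$

and Corollary 1 gives the first claim. Under the stated condition on $n$, the average over the $n+1$ layers exceeds $2^{k-1}-1$. □

For general antimatroids, however, (4) is tight up to a logarithmic factor. The construction below has many alternative ways of postponing jobs. All of them contribute to the same chronological layer, whereas a different order meets them one at a time.

THEOREM 6. *There are arbitrarily large antimatroid instances and layer orders $\sigma$ with*

$$w(\mathcal M_{\rm id})=\Omega(n/\log n)\cdot w(\mathcal M_\sigma).$$

*Proof.* Let $\ell$ be a large integer, and set

$$g=2^\ell,\qquad k=40\ell,\qquad\lambda=2k+1,\qquad K=\binom{2k+2\ell}{k+\ell}.$$

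The instance has three kinds of jobs. There is a row of $2kg$ *block jobs*, cut into consecutive blocks $B_1,\dots,B_g$ of size $2k$. There is a *spine* $u_1,\dots,u_{(g+1)\lambda}$, and there is a set $C$ of $2\ell$ *closing jobs*. Thus $n=\Theta(\ell2^\ell)$ and $g=\Theta(n/\log n)$. The enabling conditions, all monotone, are the following.

- A job of $B_z$ is enabled if all block jobs to its left are done, or all block jobs to its right are done, or $u_{z\lambda}$ and all block jobs outside $B_z$ are done.
- The job $u_i$ is enabled if the earlier spine jobs are done and, for every $z$ with $z\lambda<i$, at least $k$ jobs of $B_z$ are done.
- A closing job is enabled if the whole spine is done.

*The chronological width.* Fix $z$, and take $R\subseteq B_z\cup C$ with $|R|=k+\ell$ and $|R\cap B_z|\le k$. By complementation in $B_z\cup C$, there are at least $K/2$ such sets.

Each $\mathcal J\setminus R$ is a prefix set. First do the other blocks from the two ends of the row. Then do the spine through $u_{z\lambda}$, the jobs of $B_z\setminus R$, the rest of the spine, and $C\setminus R$. All jobs of $R$ are now enabled. Since $R$ meets $B_z$, different values of $z$ give different sets. Hence

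$$w(\mathcal M_{\rm id})\ge gK/2.\tag{5}$$

*The reordered width.* Let $\sigma$ fill the last $20\ell$ positions from right to left, and then all the others from left to right. At any layer the unfilled positions are $a+1,\dots,b$, where $b\ge n-20\ell$, with equality if $a>0$.

A partial assignment that extends to a feasible ordering determines prefix sets $X\subseteq Y$ of sizes $a$ and $b$. Its completions are the orderings of $U=Y\setminus X$ that are permitted after $X$. In particular, $(X,Y)$ determines the node.

Say that a prefix set has *type 0* if its missing block jobs form an interval of the row, possibly empty. Say that it has *type $z\ge1$* if it contains $u_{z\lambda}$ and all block jobs outside $B_z$. Every prefix set has at least one type, since it has type 0 unless the third condition for block jobs was used. The spine jobs of a prefix set always form an initial segment.

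We count nodes in three cases. We use the inequality of Hoeffding (1963) in the following form: for $t\ge0$, a set of size $2k$ has at most $4^ke^{-t^2/k}$ subsets of size at most $k-t$.

*Case 1: $X$ has type 0.* This includes $a=0$. A prefix set of given size is determined by its block jobs and its closing jobs. There are thus at most $n^24^\ell$ choices for $X$. Since $Y$ misses at most $20\ell=k-20\ell$ jobs, there are at most $(n^2+g4^ke^{-10\ell})4^\ell$ choices for $Y$. For large $\ell$ we have $n\le4^\ell$, so the number of nodes is at most

$$2^{12\ell}+2^{9\ell}e^{-10\ell}4^k\le4^k.$$

*Case 2: $X$ has type $z\ge1$ and its last spine job is $u_{z\lambda}$.* Here $a=2kg+z\lambda-|B_z\setminus X|$. Because $\lambda>2k$, the layer determines both $z$ and $|B_z\cap X|$. All remaining block jobs are enabled, so the node is determined by $U$.

The spine jobs of $U$ are consecutive and start at $u_{z\lambda+1}$, and $|U|=b-a$. Hence $U$ is determined by $U\cap(B_z\cup C)$. If $U\cap C=\emptyset$, there are at most $4^k$ choices. Otherwise $U$ contains all the remaining spine jobs, so $U\cap(B_z\cup C)$ has a fixed size and there are at most $K$ choices.

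*Case 3: $X$ has type $z\ge1$ and contains $u_{z\lambda+1}$.* Now $|B_z\setminus X|\le k$. The only remaining restrictions are that spine jobs come in order and precede closing jobs. Again $U$ determines the node.

If $U\cap C=\emptyset$, then $U$ is determined by $z$, by $U\cap B_z$, and by the number of spine jobs outside $Y$. This gives at most $g(20\ell+1)4^k$ choices.

Otherwise $Y$ contains the whole spine, and $U$ is determined by $z$, $U\cap B_z$, and $U\cap C$. At least $18\ell$ of the $20\ell$ jobs outside $Y$ belong to $B_z$, so $|U\cap B_z|\le k-18\ell$. The number of choices is at most $g\,4^\ell\,4^ke^{-8\ell}\le4^k$.

Adding the three cases gives

$$w(\mathcal M_\sigma)\le K+\bigl(g(20\ell+1)+3\bigr)4^k.$$

Since $K\ge g^24^k/(82\ell+1)$, the right-hand side is at most $2K$ for large $\ell$. By (5), the ratio of the two widths is at least $g/4$. □

## 9. Conclusion

We compared the chronological MDD of a sequencing problem with the diagrams obtained from all other fixed orders of the positions. A single injection shows that it has the fewest nodes for antimatroids, and for scheduling instances without setup times that have a common release date or a common deadline. For agreeable instances without setup times, it is within a factor $1+\Delta$ of optimal. Nested windows and setup times can make reordering save an exponential factor, so they are natural features for an ordering heuristic to look for.

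Our optimality results concern the number of nodes. We have not determined whether the chronological order also minimizes the number of arcs, or whether it minimizes the width under ordinary precedence constraints. Theorem 6 shows that a proof of the latter would have to use more than the antimatroid property. The best order for relaxed MDDs whose paths may repeat jobs also remains open.

## References

- Balas, E. 1999. New classes of efficiently solvable generalized traveling salesman problems. *Annals of Operations Research* **86** 529–558.
- Bergman, D., A. A. Cire, W.-J. van Hoeve, J. N. Hooker. 2012. Variable ordering for the application of BDDs to the maximum independent set problem. *Proceedings of CPAIOR 2012*. Springer, 34–49.
- Bollig, B. 2014. On the minimization of (complete) ordered binary decision diagrams. *Electronic Colloquium on Computational Complexity*, Report TR14-167.
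- Bollig, B., I. Wegener. 1996. Improving the variable ordering of OBDDs is NP-complete. *IEEE Transactions on Computers* **45**(9) 993–1002.
- Bryant, R. E. 1986. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* **35**(8) 677–691.
- Castro, M. P., A. A. Cire, J. C. Beck. 2022. Decision diagrams for discrete optimization: A survey of recent advances. arXiv:2201.11536.
- Cire, A. A., W.-J. van Hoeve. 2013. Multivalued decision diagrams for sequencing problems. *Operations Research* **61**(6) 1411–1428.
- Coppé, V., X. Gillard, P. Schaus. 2022. Decision diagram-based branch-and-bound with caching for dominance and suboptimality detection. arXiv:2211.13118.
- Guichard, A., L. Michel, H. Verhaeghe, P. Schaus. 2026. Towards bound consistency for the no-overlap constraint using MDDs. arXiv:2601.14784.
- Held, M., R. M. Karp. 1962. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics* **10**(1) 196–210.
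- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.
- Jackson, J. R. 1955. Scheduling a production line to minimize maximum tardiness. Research Report 43, Management Science Research Project, University of California, Los Angeles.
- Korte, B., L. Lovász, R. Schrader. 1991. *Greedoids*. Springer.
- Lawler, E. L., J. M. Moore. 1969. A functional equation and its application to resource allocation and sequencing problems. *Management Science* **16**(1) 77–84.
- Sauerhoff, M., I. Wegener, R. Werchner. 2000. Optimal ordered binary decision diagrams for read-once formulas. *Discrete Applied Mathematics* **103** 237–258.
- Schrage, L., K. R. Baker. 1978. Dynamic programming solution of sequencing problems with precedence constraints. *Operations Research* **26**(3) 444–449.
- Wegener, I. 2000. *Branching Programs and Binary Decision Diagrams: Theory and Applications*. SIAM.
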